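# Complete Rules for Separating the Indicators of Non-Linearly Related Latent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Silva and Scheines (2005) gave covariance conditions which show that two linear indicators of arbitrarily related latent variables have no common parent. This paper determines, for every graph in their class, exactly when that conclusion can be reached by any method based on the observed distribution. For light-tailed non-Gaussian variables the answer is a matching condition on the graph. Explicit rules attain it, and they also recover all edges among the observed variables. No pure indicators and no bound on the number of latents are assumed. We further prove that the conditions on the tails and on the errors cannot be removed.

**Keywords:** Causal discovery, measurement models, identifiability, transversal matroids

## 1 Introduction

To learn a measurement model, one has to decide which observed variables measure different things. Silva and Scheines (2005) studied this problem under a demanding standard. A conclusion must be correct for every distribution of the latent variables, and only the parameters of the linear measurement equations may be treated as generic. They found several tetrad rules that meet this standard, and one rule that is valid for linear latents but fails to meet it.

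Those rules are sufficient conditions. They can be silent, for instance when each indicator has several latent parents. Silva and Scheines suggested that information beyond second moments would remove much of this limitation. How much can be removed was left open.

This paper answers that question for light-tailed non-Gaussian models. To each observed variable we attach a set of *possible parents*, computed from the graph by bipartite matching. The absence of a common latent parent is identifiable if and only if the two sets of possible parents are disjoint. The "only if" covers every measurable function of the observed distribution, including independence tests, kernel methods and cumulants of any order.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 illustrates the criterion. Section 5 contains the main results, and Section 6 applies them to recovering the latents themselves. Proofs are in the Appendix.

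## 2 Related work

Trek separation (Sullivant et al., 2010) explains the rank constraints of linear models, and Spirtes (2013) extended it to partly non-linear ones. Sufficient conditions for learning measurement structure include pure indicators (Silva et al., 2003), graph expansion (Anandkumar et al., 2013) and Hessian ranks (Li et al., 2026).

Exact characterizations are known when the whole model is linear and non-Gaussian (Adams et al., 2021; Dai et al., 2026). The data are then a linear mixture of finitely many independent sources. The same property underlies methods that orient confounded edges (Hoyer et al., 2008; Salehkaleybar et al., 2020; Chen et al., 2025). It fails once latents are related non-linearly. Under non-linear confounding, Wang and Drton (2023) learn graphs in which no parent is confounded with its child, and Tramontano et al. (2024) characterize the identifiable coefficients of a known graph. We know of no published necessary and sufficient condition for the problem considered here.

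Several ingredients are borrowed:

- The cumulant equations in Section 5 go back to errors-in-variables regression (Geary, 1942; Reiersøl, 1950; Ben-Moshe, 2021).
- Finding convolution factors through complex zeros is classical (Linnik and Ostrovskii, 1977).
- The matching part of our criterion is the maximal presentation of a transversal matroid (Bondy, 1972). Dai et al. (2026) use such presentations for linear models.
- Exchanging an error with a latent source, as in Lemma 7, is a familiar ambiguity of linear models (Hoyer et al., 2008).

## 3 Approach

The observed vector $X\in\mathbb R^p$ and the latent vector $L\in\mathbb R^m$ satisfy

$$X=BX+\Lambda L+\epsilon,\qquad \epsilon_v=\sigma_v\eta_v .$$

The free entries of $B$ and $\Lambda$ correspond to the edges of a graph $G$. The $\eta_v$ have mean 0 and variance 1, and are independent of each other and of $L$. We keep the four assumptions of Silva and Scheines:

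A1. latents have no observed parents;

A2. the displayed equations hold, with $0<\sigma_v<\infty$;

A3. latents have finite positive variances, and no two are perfectly correlated;

A4. the edges among observed variables form an acyclic graph.

The law of $L$ is otherwise arbitrary. We therefore omit from $G$ the edges among latents and the latents without observed children. Write $M_Y(t)=E\,e^{t\cdot Y}$ for complex $t$. Unless stated otherwise, we add:

A5. $L$ and the $\eta_v$ have finite exponential moments of all orders;

A6. each $M_{\eta_v}$ has a complex zero.

By the theorems of Hadamard and Marcinkiewicz, A6 holds for every non-Gaussian error with $E\exp|\eta|^{1+\delta}<\infty$ for some $\delta>0$ (see Linnik and Ostrovskii, 1977). This includes all bounded errors.

A *model* consists of $G$ and the laws of $L$ and of the $\eta_v$. Its *parameter* is $\theta=(B,\Lambda,\sigma)$. "Almost surely" refers to Lebesgue measure on $\theta$, with the model fixed. A *feature* is a property of graphs. A *rule* for a feature is a measurable set of distributions, on which the rule is said to *fire*.

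- A rule is *sound* if it is almost surely silent in every model whose graph lacks the feature.
- A feature is *identifiable in $G$* if some sound rule fires almost surely in every model with graph $G$ and non-Gaussian latents.

Here the latents are *non-Gaussian* if no nonzero linear combination of them is Gaussian or constant. Soundness is required without this restriction, and for any number of latents. It formalizes conditions C1 and C2 of Silva and Scheines.

- GOAL: *for every graph, to find all identifiable features of the forms "no edge from $X_i$ to $X_j$" and "no latent parent common to $X_i$ and $X_j$."*

## 4 Application: reading identifiability from a graph

We refer to variables by their indices. Let $Lat(C)$ be the set of latent parents of a set $C$ of observed variables, and $Ch(l)$ the set of children of latent $l$. Let $Fa(i)$ consist of $i$ and its observed parents, and put

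$$D(i)=\{v: Fa(i)\subseteq Fa(v)\}.$$

A set of observed variables is *matchable* if its members can be assigned distinct latent parents. A *circuit* is a minimal set that is not matchable. By Hall's theorem, a circuit $C$ has $|Lat(C)|=|C|-1$.

Variable $i$ is *dominant* if it has a latent parent $l$ with $Ch(l)\subseteq D(i)$. In particular, $i$ must then be a parent of all other children of $l$. The set of *possible parents* of $i$ is

$$Poss(i)=\begin{cases}\text{all latents} & \text{if $i$ is dominant or lies in no circuit,}\\[2pt] \bigcap_{\text{circuits } C\ni i} Lat(C) & \text{otherwise.}\end{cases}$$

It contains the true latent parents of $i$. It is computable in polynomial time: $i$ lies in a circuit without children of $l$ exactly when $i\notin Ch(l)$ and deleting $i$ does not reduce the size of a maximum matching of the non-children of $l$.

Theorem 1 will show that $i$ and $j$ can be certified to have no common latent parent exactly when $Poss(i)\cap Poss(j)=\emptyset$. Three examples follow.

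1. Let $L_1\to X_1,X_2,X_3$ and $L_2\to X_3,X_4$. The circuits are $\{1,2\}$, $\{1,3,4\}$ and $\{2,3,4\}$. Although $X_1$ and $X_4$ share no parent, $L_1$ is a possible parent of both, so this fact is not identifiable.
2. Add a child $X_5$ of $L_2$. The new circuit $\{4,5\}$ makes the fact identifiable.
3. Take five latents and ten indicators, one for each pair of latents. No indicator is pure. Still, $Poss(i)$ is the true parent set of every $i$, so every absence of a common parent is identifiable.

## 5 Main results

Assume the population distribution is known. We first treat the edges among observed variables.

A nonzero real vector $c$ is *visible* for a random vector $Y$ if $M_Y$ vanishes on a hyperplane $\{t\in\mathbb C^p:c\cdot t=z\}$. A *candidate* is a real matrix $\hat B$ with acyclic support such that all columns of $(I-\hat B)^{-1}$ are visible for $X$. It is *minimal* if no candidate has fewer nonzero entries. Its *residual* is $\hat N=(I-\hat B)X$. The true residual is $N=\Lambda L+\epsilon$.

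**Lemma 1** *The following hold almost surely.*

1. *$B$ is a candidate, and the support of every candidate contains all edges of $G$ between observed variables.*
2. *If $\hat B$ is minimal, then $F=(I-B)(I-\hat B)^{-1}$ has unit diagonal and its columns are visible for $N$. Its column $i$ is $e_i$ if $i$ is not dominant. Its row $j$ is $e_j^\top$ if $j$ has no latent parent.*

Next we need constraints to replace tetrads. For a random vector $Y$ and an index set $T$, let $\psi_T=\log M_{Y_T}$ near the origin. A function is *additive over $C$* if it has the form $\sum_{v\in C}f_v(t_v)$. Define

$$W(T)=\{w\in\mathbb R^T:\ \partial_w\psi_T\text{ is additive over }T\}.$$

Equivalently, the joint cumulant of $w\cdot Y,Y_{v_1},\dots,Y_{v_r}$ vanishes whenever $v_1,\dots,v_r\in T$ are not all equal. These are linear equations in $w$.

We say that $Y$ *splits* $i$ from $j$ if there is a set $S\supseteq\{i,j\}$ with the following properties. Here $W=W(S)$, and $\mathcal C$ is the family of minimal supports of nonzero vectors of $W$.

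S1. for each $C\in\mathcal C$, $\dim W(C)=1$, and $\partial_w\psi_S$ is additive over $C$ for $w\in W(C)$;

S2. some member of $\mathcal C$ contains $i$ but not $j$, and some member contains $j$ but not $i$;

S3. the spaces $\mathbb R^C+W$, over all $C\in\mathcal C$ that contain $i$ or $j$, have intersection $W$.

Continuing the numbering of Silva and Scheines, we define three rules.

CS4. If some candidate has $\hat B_{ji}=0$, then $X_i$ is not a parent of $X_j$.

CS5. If $\hat N_i$ and $\hat N_j$ are uncorrelated for every minimal candidate, then $X_i$ and $X_j$ have no common latent parent.

CS6. If all minimal candidates agree on columns $i$ and $j$ of $(I-\hat B)^{-1}$, and the residual of one of them splits $i$ from $j$, then $X_i$ and $X_j$ have no common latent parent.

The reason for CS6 is that a common input destroys splitting, whatever its distribution.

**Lemma 2** *Let a random vector $Y$ and a nonconstant random variable $Z$ have all exponential moments. For almost all $(\alpha,\beta)$, the vector $Y+(\alpha e_i+\beta e_j)Z$ does not split $i$ from $j$.*

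This does not yet prove soundness. The candidate used by CS6 may be wrong, and it may change with the loadings. The next lemma controls that change. "Non-null" means of positive outer measure.

**Lemma 3** *Let $Y,Z$ be as in Lemma 2 and $k\notin\{i,j\}$. For each $(\alpha,\beta)$ in a non-null set, let $c(\alpha,\beta)$ be visible for $Y+(\alpha e_i+\beta e_j)Z$, with $c_k=1$. Then on a non-null subset, $c(\alpha,\beta)=c^0+\gamma(\alpha e_i+\beta e_j)$ for a fixed real vector $c^0$ and a fixed real number $\gamma$.*

**Lemma 4** *CS4, CS5 and CS6 are sound.*

The main result is that these three rules are complete.

**Theorem 1** *Let $G$ be any graph and let $X_i,X_j$ be distinct observed variables.*

1. *The absence of a common latent parent of $X_i$ and $X_j$ is identifiable in $G$ if and only if $Poss(i)\cap Poss(j)=\emptyset$. In that case CS5 or CS6 identifies it.*
2. *If $X_i\to X_j$ is not in $G$, then CS4 fires almost surely, whether or not the latents are non-Gaussian.*
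3. *The presence of a common latent parent is never identifiable.*

Part 2 recovers the whole graph among the observed variables. By A1, this gives all their ancestral relations, and all their d-separations given the latents together with any set of observed variables.

One may ask whether A5 and A6 are artifacts of the method. The next theorem shows that they are not, even if the shape of the errors is known. Let $G_0$ have two latents, each a parent of both $X_1$ and $X_2$. Let $G_1$ be $G_0$ with the edge $X_1\to X_2$ added.

**Theorem 2** *Let $\mu$ be a standardized law with all exponential moments. Consider the models with graph $G_0$ or $G_1$, non-Gaussian latents and $\eta_1,\eta_2\sim\mu$, without assuming A6. Call a rule successful if it fires almost surely in all those with graph $G_0$ and is almost surely silent in all those with graph $G_1$.*

1. *Under A5, a successful rule exists if and only if $M_\mu$ has a complex zero.*
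2. *If the latents are only required to have moments up to a fixed order $r\ge2$, no successful rule exists.*

Thus non-Gaussianity of the errors is not enough when latents are arbitrary. Centered Poisson errors are non-Gaussian, yet they admit no successful rule.

## 6 Learning a semiparametric model

### 6.1 Recovering the latents

By part 3 of Theorem 1, recovering individual latents requires prior knowledge. Silva et al. (2003) assume three pure indicators per latent. Much less is enough.

**Theorem 3** *Suppose it is known that the latents are non-Gaussian, that every observed variable lies in a circuit, and that none is dominant. Then one procedure almost surely recovers $B$, $m$, the error distributions and the law of $\Lambda L$.*

*Suppose also that for all latents $l\ne l'$ some circuit has $l$ but not $l'$ among its parents. Then it recovers $\Lambda$ and the joint law of $L$, up to the order and scale of the latents.*

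By Hall's theorem, every variable lies in a circuit exactly when any $k\geq 1$ latents have at least $k+1$ children. The third example of Section 4 meets all the graphical conditions of Theorem 3. Once the law of $L$ is known, so are its conditional independencies. If that law is faithful to a DAG, this identifies the d-separations among latents, a question that Silva and Scheines deferred.

### 6.2 Final remarks

These are population results. The rules involve complex zeros and cumulants of all orders, and we give no finite-sample guarantee or efficient search procedure. The rules remain sound when some combination of the latents is Gaussian, but we do not characterize which absences of common parents are identifiable in that case.

## 7 Conclusion

For light-tailed non-Gaussian measurement models with arbitrarily related latents, the edges among indicators can always be learned. The absence of a common latent parent can be learned exactly when a matching condition holds. Three rules reach these limits. Turning them into practical tests is the natural next step.

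## References

J. Adams, N. Hansen, and K. Zhang. Identification of partially observed linear causal models: graphical conditions for the non-Gaussian and heterogeneous cases. *NeurIPS*, 2021.

A. Anandkumar, D. Hsu, A. Javanmard, and S. Kakade. Learning linear Bayesian networks with latent variables. *ICML*, 2013.

D. Ben-Moshe. Identification of linear regressions with errors in all variables. *Econometric Theory*, 2021.

J. A. Bondy. Presentations of transversal matroids. *Journal of the London Mathematical Society*, 1972.

W. Chen, L. Peng, Z. Huang, H. Dai, Z. Hao, R. Cai, and K. Zhang. Identification of causal direction under an arbitrary number of latent confounders. arXiv:2510.22711, 2025.

H. Dai, I. Albrecht, P. Spirtes, and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780, 2026.

J. Edmonds. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards*, 1967.

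R. C. Geary. Inherent relations between random variables. *Proceedings of the Royal Irish Academy*, 1942.

P. Hoyer, S. Shimizu, A. Kerminen, and M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *International Journal of Approximate Reasoning*, 2008.

S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics*, 1948.

Z. Li, R. Cai, F. Xie, X. Dong, H. Dai, Y. Sun, Y. Zheng, G. Chen, Y. Hu, and K. Zhang. Hessian rank constraint for learning structure of nonlinear latent variable models. arXiv:2609.24241, 2026.

Yu. V. Linnik and I. V. Ostrovskii. *Decomposition of Random Variables and Vectors.* American Mathematical Society, 1977.

O. Reiersøl. Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 1950.

S. Salehkaleybar, A. Ghassami, N. Kiyavash, and K. Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. *JMLR*, 2020.

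R. Silva and R. Scheines. New d-separation identification results for learning continuous latent variable models. Technical Report CMU-CALD-05-105, 2005.

R. Silva, R. Scheines, C. Glymour, and P. Spirtes. Learning measurement models for unobserved variables. *UAI*, 2003.

P. Spirtes. Calculation of entailed rank constraints in partially non-linear and cyclic models. *UAI*, 2013.

S. Sullivant, K. Talaska, and J. Draisma. Trek separation for Gaussian graphical models. *Annals of Statistics*, 2010.

D. Tramontano, M. Drton, and J. Etesami. Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856, 2024.

Y. S. Wang and M. Drton. Causal discovery with unobserved confounding and non-Gaussian data. *JMLR*, 2023.

## A Appendix

"Measurable" means universally measurable, with the weak topology on distributions. Our rules and exceptional sets are Boolean combinations of projections of Borel sets. They are therefore measurable, and Fubini's theorem applies.

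We write $\Lambda_v$ for row $v$ of $\Lambda$. For almost all $\Lambda$, a set of rows is linearly independent exactly when it is matchable (Edmonds, 1967). In particular, for every circuit $C$,

$$\Lambda^\top\mathbb R^C=\mathbb R^{Lat(C)}.\tag{1}$$

We also use two facts about visibility. First, for invertible $T$, $c$ is visible for $Y$ exactly when $Tc$ is visible for $TY$. Second, suppose $M_Y$ vanishes on $c\cdot t=z$. Then $z\neq0$, and

$$c_v\ne0\ \Longrightarrow\ M_{Y_v}(z/c_v)=0.\tag{2}$$

Each $M_{Y_v}$ has countably many zeros, so there are countably many visible vectors up to scale.

**Proof of Lemma 1.** We have $M_N(t)=M_L(\Lambda^\top t)\prod_vM_{\epsilon_v}(t_v)$. By A6, each $e_v$ is visible for $N$. Hence $B$ is a candidate.

Fix $(\Lambda,\sigma)$. For any candidate, the columns of $F$ are visible for $N$. So $F^{-1}=\Delta E$, where $\Delta$ is diagonal and $E$ belongs to a countable set that does not depend on $B$. Now $I-\hat B=\Delta E(I-B)$, and

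$$[E(I-B)]_{ji}=E_{ji}-\sum_kE_{jk}B_{ki}.$$

This is a nonzero affine function of $B$ whenever $E_{jk}\ne0$ for some $k$ with $i\in Fa(k)$. Outside a countable union of null sets, $E_{jk}\neq0$ therefore implies that row $j$ of $I-\hat B$ is nonzero throughout $Fa(k)$.

Since $k\in Fa(k)$ and $\hat B$ is acyclic, $E$ is triangular in a suitable order. Being invertible, it has a nonzero diagonal. Taking $k=j$ proves part 1.

A minimal candidate thus has the same support as $B$, so $F$ has unit diagonal. Moreover, $E_{jk}\ne0$ now implies $j\in D(k)$. This relation is transitive and the inverse of a matrix is a polynomial in that matrix. So column $k$ of $F$ is also supported in $D(k)$. The rest of part 2 follows from this claim:

*Almost surely, if $c$ is visible for $N$ and has support $T$ with $|T|\ge2$, then each $v\in T$ has a latent parent whose children all lie in $T$.*

On the hyperplane $c\cdot t=z$ no coordinate is constant, so no factor $M_{\epsilon_u}(t_u)$ vanishes identically. Hence $M_L(\Lambda^\top t)$ does. With $z'=z/c_v$, we get

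$$M_L(z'\Lambda_v)=0,\qquad M_L\Big(z'\Lambda_v+\sum_{u\notin T}\Lambda_u\Big)=0.$$

Given $\Lambda_v$, the first equation leaves countably many $z'$. Suppose every latent parent of $v$ has a child outside $T$. The left side of the second equation is an entire function of the loadings in rows outside $T$. It equals 1 for complex loadings that make its argument zero, so its real zeros form a null set. A union over $T$, $v$ and $z'$ proves the claim. □

**Proof of Lemma 2.** Suppose splitting holds on a set $A$ of positive measure. There are finitely many choices of $S$ and $\mathcal C$, so we may take them constant on $A$.

By Fubini's theorem, $A$ contains distinct points $(\alpha_0,\beta_0)$, $(\alpha_1,\beta_0)$ and $(\alpha_0,\beta_1)$ such that every horizontal or vertical line through one of them meets $A$ in an infinite set. After redefining $Y$, assume $\alpha_0=\beta_0=0$. Let $W$ denote $W(S)$ at this point.

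Let $\Psi(t,s)$ be the cumulant generating function of $(Y_S,Z)$. At $(\alpha,\beta)$ we have $\psi_S(t)=\Psi(t,\alpha t_i+\beta t_j)$.

By S2, choose $C\in\mathcal C$ with $i\in C$ and $j\notin C$. Let $w(\alpha)$ span $W(C)$, with $w_i(\alpha)=1$. It does not depend on $\beta$, because the marginal on $C$ does not. By S1,

$$\partial_{w(\alpha)}\Psi+\alpha\,\partial_s\Psi=f_\alpha(t)\quad\text{on the hyperplane } s=\alpha t_i+\beta t_j,$$

where $f_\alpha$ is additive over $C$. Setting $t_j=0$ shows that $f_\alpha$ does not depend on $\beta$ either.

For $\alpha\in\{0,\alpha_1\}$, this identity between power series holds on infinitely many hyperplanes through the origin. It therefore holds identically. Subtracting the two cases gives

$$\partial_s\Psi+\partial_y\Psi=f(t),\qquad y=\frac{w(\alpha_1)-w(0)}{\alpha_1}\in\mathbb R^{C\setminus i},\tag{3}$$

with $f$ additive. Differentiating in $s$ at the origin yields $\mathrm{Var}(Z)+\mathrm{Cov}(y\cdot Y,Z)=0$. So $y\ne0$. Since $C$ is a minimal support, $y\notin W$.

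Let $C'\in\mathcal C$ be any member containing $i$, and let $w'(\alpha)$ be its vector at $(\alpha,0)$, with $w'_i(\alpha)=1$. The difference $w(\alpha)-w'(\alpha)$ vanishes at $i$. It is thus a combination of the vectors of members of $\mathcal C$ that omit $i$. By S1 those vectors are determined by marginals that do not depend on $\alpha$, so they lie in $W$. Using $\alpha=0$ and $\alpha=\alpha_1$, we obtain $y\in\mathbb R^{C'}+W$.

By symmetry there is a $y'$ such that $\partial_s\Psi+\partial_{y'}\Psi$ is additive, and $y'\in\mathbb R^{C'}+W$ for every $C'\in\mathcal C$ containing $j$. Subtracting from (3) and setting $s=0$ gives $y-y'\in W$. So $y$ lies in the intersection in S3 but not in $W$. Contradiction. □

**Proof of Lemma 3.** Let $c\cdot t=z$ be the corresponding hyperplane. By (2), $z$ and the entries $c_v$ with $v\ne i,j$ range over countable sets that do not depend on $(\alpha,\beta)$. We may assume they are constant. The entire function

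$$\Phi(r,x,y,s)=E\exp\big((z-r)Y_k+xY_i+yY_j+sZ\big)$$

is not identically zero. It vanishes on each two-dimensional subspace

$$r=c_ix+c_jy,\qquad s=\alpha x+\beta y.$$

So does each homogeneous term of its Taylor series. Take a nonzero term. One of its irreducible factors $P$ vanishes on these subspaces for a non-null set of $(\alpha,\beta)$. A non-null set is Zariski dense, so the surface $P=0$ in complex projective 3-space contains a family of lines of dimension at least two.

Such a surface is a plane. Indeed, the lines cover a dense subset of it, and the pairs (line, point on it) have dimension at least three. Some smooth point therefore lies on infinitely many of the lines. All of them lie in the tangent plane at that point, which must then be contained in the surface.

Hence $P=p_0r+p_1x+p_2y+p_3s$, and

$$p_0c_i+p_1+p_3\alpha=0,\qquad p_0c_j+p_2+p_3\beta=0.$$

Since $\alpha$ varies and $P\ne0$, we have $p_0\ne0$. The result follows with $\gamma=-p_3/p_0$. The constants are real because $c$ is real. □

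**Proof of Lemma 4.** CS4 is sound by Lemma 1, which also shows that $B$ is almost surely a minimal candidate. Suppose $L_l$ is a parent of $X_i$ and $X_j$, with loadings $\alpha$ and $\beta$. Then $\mathrm{Cov}(N_i,N_j)$ is a polynomial containing the term $\alpha\beta\,\mathrm{Var}(L_l)$. So CS5 is almost surely silent.

Suppose CS6 fires on a set of positive measure. Fix the other parameters so that, for a non-null set of $(\alpha,\beta)$, it fires and Lemma 1 holds. Write $N=N^0+(\alpha e_i+\beta e_j)L_l$. For each such pair choose a minimal candidate whose residual $\hat N=F^{-1}N$ splits $i$ from $j$.

The first premise of CS6 forces columns $i$ and $j$ of $F$ to be $e_i$ and $e_j$. Apply Lemma 3 to the other columns in turn. On a non-null set,

$$F=F^0+(\alpha e_i+\beta e_j)\gamma^\top,$$

where $\gamma$ is a fixed vector with $\gamma_i=\gamma_j=0$. Also $\det F^0=\det F\ne0$.

Put $Y=(F^0)^{-1}N^0$ and $Z=L_l-\gamma\cdot Y$. Multiplying by $F$ verifies that

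$$\hat N=Y+(\alpha e_i+\beta e_j)Z.$$

If $\gamma=0$, then $Z$ is nonconstant by A3. Otherwise $Z$ contains a nonzero combination of the errors, and is again nonconstant. This contradicts Lemma 2. □

Three further lemmas are needed for Theorem 1.

**Lemma 5** *Let the latents be non-Gaussian and take $Y=N$. Almost surely, $W(T)=\{w\in\mathbb R^T:\Lambda^\top w=0\}$ for every union of circuits $T$.*

**Proof.** Write $\psi_T=h+\sum_{v\in T}g_v(t_v)$, where $h(t)=\log M_L(\Lambda^\top t)$ and $g_v=\log M_{\epsilon_v}$. If $\Lambda^\top w=0$, then

$$\partial_w\psi_T=\sum_vw_vg_v'(t_v),\tag{4}$$

so $w\in W(T)$.

Conversely, let $w\in W(T)$, so that $\partial_wh=\sum_vf_v(t_v)$. Since $T$ is a union of circuits, some $u$ with support $T$ has $\Lambda^\top u=0$. Then $0=\partial_u\partial_wh=\sum_vu_vf'_v(t_v)$, so each $f_v$ is affine. Hence $h(rw)$ is a polynomial of degree at most two in $r$, and $(\Lambda^\top w)\cdot L$ is Gaussian or constant. It follows that $\Lambda^\top w=0$. □

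**Lemma 6** *Suppose some latent $l$ belongs to $Lat(C)$ for every circuit $C$ containing $i$ or $j$. Then the absence of a common latent parent of $i$ and $j$ is not identifiable.*

**Proof.** Suppose first that $l\to i$ is not in $G$, and let $G'$ be $G$ with this edge added. The sets $Lat(C)$ of the circuits do not change. Hence $G'$ has the same circuits.

Let $R$ be the set of non-children of $l$. No circuit inside $R$ contains $i$. So for almost all $\Lambda$, the rows in $R$ admit a solution $u$ of $\Lambda_Ru=e_i$. Take the solution of least norm. It has $u_l=0$ and does not depend on the loadings of $l$. Put

$$\Lambda'=\Lambda(I+a\,ue_l^\top),\qquad a\in\mathbb R.$$

This matrix has entry $a$ at $(i,l)$, and differs from $\Lambda$ otherwise by a translation of the loadings of $l$. Up to null sets, $(\Lambda,a)\mapsto\Lambda'$ is therefore a measure-preserving bijection onto the loadings of $G'$. The map $H\mapsto(I+a\,ue_l^\top)H$ preserves Lebesgue measure on $m\times m$ matrices. Consequently, a measurable condition on $\Lambda H$ holds for almost all $(\Lambda,H)$ exactly when it holds of $\Lambda'H$ for almost all $(\Lambda',H)$.

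Repeat this step for $l\to j$ if necessary. We reach a graph in which $l$ is a common parent of $i$ and $j$.

Now fix any non-Gaussian $L^0$ and any error laws, and take $L=HL^0$ with $H$ invertible. The observed law depends on $(\Lambda,H)$ only through $\Lambda H$. A sound rule is almost surely silent in the enlarged graph, for every $H$. By Fubini's theorem it is almost surely silent in $G$, for almost every $H$. □

**Lemma 7** *If $i$ is dominant and $j$ has a latent parent, the absence of a common latent parent of $i$ and $j$ is not identifiable.*

**Proof.** Choose $l$ with $i\in Ch(l)\subseteq D(i)$, and a latent parent $l'$ of $j$. We may assume $l\ne l'$, since otherwise the feature is false.

Let $\eta_0,\dots,\eta_p$ and the coordinates of $L^0$ be independent standardized uniform variables. For invertible $H$ and $\tau>0$, the choice $L=HL^0+\tau\eta_0e_l$ gives a model with graph $G$ and non-Gaussian latents. Denote its observed law by $P(B,\Lambda,\sigma,H,\tau)$, and restrict to $\Lambda_{il}>0$.

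Let $F_\Lambda$ be the identity matrix with column $i$ replaced by $\Lambda e_l/\Lambda_{il}$. Because $Ch(l)\subseteq D(i)$, left multiplication by $F_\Lambda$ is a bijection of the matrices $I-B$ allowed by $G$.

Fix $\Lambda$, $H$ and $s>0$. Put $U=F_\Lambda^{-1}(\Lambda HL^0+s\eta_ie_i)$ and $Z=(HL^0)_{l'}$. Consider

$$(I-B')X=\Delta U+(\alpha e_i+\beta e_j)Z+\sigma_i'\eta_0e_i+\sum_{v\ne i}\sigma_v'\eta_ve_v,\tag{5}$$

with $\Delta$ positive diagonal. This is a model with latents $U_1,\dots,U_p,Z$, in which $Z$ is a common parent of $i$ and $j$. To meet A3, delete zero latents and merge proportional ones. The resulting loadings are a surjective linear function of $(\Delta,\alpha,\beta)$. A sound rule is thus silent for almost all $(B',\Delta,\alpha,\beta,\sigma')$.

Let $\tilde\Lambda=\Delta\Lambda+\beta e_je_{l'}^\top$, so that $F_{\tilde\Lambda}=\Delta F_\Lambda\Delta^{-1}$. Multiplying (5) by $F_{\tilde\Lambda}$ shows that $X$ has law $P(\tilde B,\tilde\Lambda,\tilde\sigma,\tilde H,\tilde\tau)$, where

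$$I-\tilde B=F_{\tilde\Lambda}(I-B'),\qquad \tilde H=\big(I+\alpha e_le_{l'}^\top/\tilde\Lambda_{il}\big)H,\qquad \tilde\tau=\sigma'_i/\tilde\Lambda_{il},$$

$\tilde\sigma_i=\Delta_{ii}s$, and $\tilde\sigma_v=\sigma_v'$ for $v\neq i$.

For fixed $(\Delta,\alpha,\beta)$, the map $(B',\Lambda,H,s,\sigma')\mapsto(\tilde B,\tilde\Lambda,\tilde\sigma,\tilde H,\tilde\tau)$ is a diffeomorphism onto the restricted domain of $P$. By Fubini's theorem, the rule is silent almost everywhere on that domain. So for some $(H,\tau)$ it is silent on a set of $\theta$ of positive measure. □

**Proof of Theorem 1.** Part 2 holds because $B$ is a candidate.

For part 1, suppose $Poss(i)\cap Poss(j)\ne\emptyset$. A variable without latent parents is a circuit by itself and has no possible parents. So both $i$ and $j$ have latent parents. If one of them is dominant, Lemma 7 applies. Otherwise Lemma 6 applies.

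Now suppose $Poss(i)\cap Poss(j)=\emptyset$. If $j$, say, has no latent parent, Lemma 1 shows that row $j$ and column $j$ of $F$ are those of the identity. Then $\hat N_j=\epsilon_j$ is independent of $\hat N_i$, and CS5 fires.

Otherwise both sets of possible parents are nonempty, so neither consists of all latents. Hence $i$ and $j$ lie in circuits and are not dominant. Lemma 1 gives the first premise of CS6. It remains to show that $N$ splits $i$ from $j$. Let $S$ be the union of all circuits.

- By Lemma 5, $\mathcal C$ is the family of circuits. Lemma 5 and (4) give S1.
- A latent parent of $j$ is not in $Poss(i)$. So some circuit contains $i$ and no child of that latent, and hence omits $j$. By symmetry S2 holds.
- The map $\Lambda^\top$ is injective on $\mathbb R^S/W$. By (1), it sends the intersection in S3 into the coordinate space of $Poss(i)\cap Poss(j)$, which is zero. So S3 holds.

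For part 3, fix bounded non-Gaussian latents. Take errors $\sigma_v\eta_v+\sigma'_v\eta'_v$ with independent uniform $\eta_v,\eta'_v$. Fixing the ratios $\sigma'_v/\sigma_v$ gives a model with graph $G$, so an identifying rule fires for almost all $(B,\Lambda,\sigma,\sigma')$.

Fix instead $(\Lambda,\sigma')$, and regard $\Lambda_v\cdot L+\sigma'_v\eta'_v$ as a private latent parent of $X_v$. This model has no common latent parents. With positive diagonal loadings $\Delta$ it produces the law indexed by $(B,\Delta\Lambda,\sigma,\Delta\sigma')$. By soundness and Fubini's theorem, the rule is silent for almost all $(B,\Lambda,\sigma,\sigma')$. Contradiction. □

For Theorem 2 we construct a family of latent distributions that absorbs the errors. Let

$$\Gamma=\{\gamma\in\mathbb R^{\mathbb N}:|\gamma_n|\le n+2\text{ for all }n\ge1\}.$$

**Lemma 8** *Let $\mu$ and $r$ be as in Theorem 2. There are non-Gaussian latent laws $Q_\gamma$ on $\mathbb R^2$, measurable in $\gamma\in\Gamma$ and with finite moments of order $r$, that have the following property. For all $u,u'\in[-1,1]^2$ there is a sequence $d$ with $|d_n|\le2/n$ such that*

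$$L\sim Q_\gamma\ \Longrightarrow\ L+u\eta_1+u'\eta_2\sim Q_{\gamma+d}$$

*whenever $\gamma,\gamma+d\in\Gamma$. If $M_\mu$ has no zero, the $Q_\gamma$ can be chosen with all exponential moments.*

**Proof.** Suppose first that $M_\mu=e^g$, with $g$ entire and $g(0)=0$.

*Step 1: growth.* On the strip $|\mathrm{Re}\,z|\le 2w$, $\mathrm{Re}\,g$ is less than some constant $K$. Carathéodory's inequality for functions with positive real part gives $|g'|\le(2/w)|K-g|$ on $|\mathrm{Re}\,z|\le w$. So $|K-g(z)|\le Ke^{2|z|/w}$ there. As $w$ is arbitrary, $|g(z)|\le e^{o(|z|)}$ on every vertical strip. By Cauchy's estimates, the same holds for each derivative.

*Step 2: the exponents.* Let $\omega$ be a smooth function supported in $(-\pi,\pi)^2$ and equal to 1 on $[-1,1]^2$. List the products of sines and cosines as $\phi_1,\phi_2,\dots$ in order of frequency, and expand in $u$:

$$\omega(u)g(u\cdot\zeta)=\sum_n\phi_n(u)h_n(\zeta),\qquad \zeta\in\mathbb C^2.$$

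Each $h_n$ is entire, real on $\mathbb R^2$ and zero at the origin. The frequency of $\phi_n$ has order $\sqrt n$. So $|h_n(\zeta)|$ is at most a constant times $n^{-4}$ times the $C^8$ norm in $u$ of the left side. Define

$$\xi_\gamma=\sum_nn\gamma_nh_n,\qquad d_n=\frac{\phi_n(u)+\phi_n(u')}{n}.$$

Then

$$\xi_{\gamma+d}(\zeta)=\xi_\gamma(\zeta)+g(u\cdot\zeta)+g(u'\cdot\zeta).\tag{6}$$

Let $J_c(x)$ be $2+x$ plus the supremum of $|\xi_\gamma(a+\mathrm it)|$ over $\gamma\in\Gamma$, $|a|\le c$ and $\|t\|_\infty\le x$. By Step 1, $\log J_c(x)=o(x)$ for each $c$.

*Step 3: signed densities.* Letting $c$ grow slowly with $x$, we find a nonnegative, locally bounded $q_0(x)=o(x)$ that is eventually at least $2\log J_c(x)$ for each $c$. Choose $b_n$ with $q_0(x)\le b_n+x/n$, and put $q(x)=\inf_n(b_n+x/n)$. This function is concave, nondecreasing, Lipschitz and $o(x)$. Its increments over intervals of fixed length therefore tend to zero.

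With $\varphi$ the standard normal density, let

$$\tilde q(z)=\int q(|s|)\varphi(z-s)\,ds.$$

This function is entire, even and real on both axes. Since $\int\varphi(s+\mathrm iy)\,ds=1$, dominated convergence gives $\tilde q(x+\mathrm iy)-q(|x|)\to0$ as $|x|\to\infty$, uniformly for bounded $y$. Define

$$K_\gamma(\zeta)=\exp\Big(\xi_\gamma(\zeta)+2e^{\tilde q(0)}-e^{\tilde q(\mathrm i\zeta_1)}-e^{\tilde q(\mathrm i\zeta_2)}\Big).$$

Eventually $e^q\ge J_c^2$. Hence $|K_\gamma(a+\mathrm it)|\le C_c\,e^{-\|t\|_\infty}$ for $|a|\le c$, uniformly in $\gamma$.

Fourier inversion and a shift of contour give real functions $k_\gamma$ such that

$$K_\gamma(\zeta)=\int k_\gamma(y)e^{\zeta\cdot y}dy,\qquad |k_\gamma(y)|\le C'_ce^{-c|y|}\ \text{ for every } c.$$

Also $K_\gamma(0)=1$. There are constants $c_n>0$ and $A_n<\infty$, independent of $\gamma$, such that

$$K_\gamma(a)\ge c_n\ \text{ for real } |a|\le n+1,\qquad \int|k_\gamma(y)|\,|y|^2e^{(n+1)|y|}dy\le A_n.$$

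*Step 4: positivity.* Choose $\rho_1\ge4$, $\rho_{n+1}\ge2\rho_n$ and $\rho_n\ge nA_n/c_n$. Let $\nu$ be piecewise linear with $\nu(0)=0$ and $\nu(\rho_n)=n$. It is concave and unbounded. Put $V(x)=\int_0^{|x|}\nu$. Then $V$ is convex, and its Hessian is at most $\nu(|x|)/|x|$, which is nonincreasing in $|x|$.

Given $x$, let $n\ge1$ be least with $|x|\le\rho_{n+1}$, and let $a=\nabla V(x)$. Then $|a|\le n+1$, and the Hessian is at most $2n/\rho_n$ within distance $\rho_n/2$ of $x$. So $\delta(y)=V(x-y)-V(x)+a\cdot y$ satisfies

$$0\le1-e^{-\delta(y)}\le n|y|^2/\rho_n.$$

For $|y|>\rho_n/2$ this holds because the right side exceeds 1. Therefore

$$e^{V(x)}(k_\gamma*e^{-V})(x)=\int k_\gamma(y)e^{a\cdot y}e^{-\delta(y)}dy\ \ge\ c_n-nA_n/\rho_n\ \ge\ 0.$$

Thus $k_\gamma*e^{-V}/\int e^{-V}$ is a probability density with all exponential moments. Let $Q_\gamma$ be its convolution with the uniform law on a square. Every nonzero linear combination then has a characteristic function with a real zero, so $Q_\gamma$ is non-Gaussian. The required property follows from (6).

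*General $\mu$.* Now $g=\log M_\mu$ is defined near the origin. Step 2 gives functions $\xi_\gamma$ that are holomorphic and uniformly bounded on a small complex ball. Let $\chi$ be a smooth, even, real function on $\mathbb R^2$, compactly supported in that ball, with $\chi(0)=1$. Let $k_\gamma$ have Fourier transform $\chi(t)e^{\xi_\gamma(\mathrm it)}$. These functions are real, integrate to 1, and decay faster than any power, uniformly in $\gamma$.

For $\ell(x)=(1+|x|/\rho)^{-r-3}$,

$$|\ell(x-y)/\ell(x)-1|\le(1+|y|/\rho)^{r+3}-1.$$

So $\ell/2\le k_\gamma*\ell\le3\ell/2$ for large $\rho$. Use $\ell$ in place of $e^{-V}$. □

**Proof of Theorem 2.** Under A5, CS4 is successful if $M_\mu$ has a zero. In the remaining cases, take the laws $Q_\gamma$ of Lemma 8 and suppose a successful rule exists.

Let $\Pi$ be the product of standard normal laws on $\mathbb R^{\mathbb N}$. The set $\Gamma_0=\{\gamma:|\gamma_n|\le n\text{ for all }n\}$ has positive $\Pi$-measure. Translation by a square-summable sequence preserves $\Pi$-null sets (Kakutani, 1948).

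In either graph, for invertible $\Lambda$,

$$X=T(L+u\eta_1+u'\eta_2),$$

where $T=(I-B)^{-1}\Lambda$, $u=\sigma_1\Lambda^{-1}e_1$ and $u'=\sigma_2\Lambda^{-1}e_2$. By Fubini's theorem, for almost every $\theta$ the rule answers correctly when $L\sim Q_\gamma$, for $\Pi$-almost every $\gamma\in\Gamma$.

If $u,u'\in[-1,1]^2$, then $\Gamma_0-d\subseteq\Gamma$ and $d$ is square-summable. For such $\theta$, the rule therefore gives that graph's answer on the image of $Q_\gamma$ under $T$, for $\Pi$-almost every $\gamma\in\Gamma_0$.

In each graph, almost every $T$ arises from such a $\theta$: change variables from $\Lambda$ to $T$, and take $\sigma$ small. So for almost every $T$ and almost every $\gamma\in\Gamma_0$, the rule both fires and is silent. Contradiction. □

**Proof of Theorem 3.** By Lemma 1, $B$ is the only minimal candidate. This gives the law of $N$. By Lemma 5, $W=W(\{1,\dots,p\})$ is the kernel of $\Lambda^\top$. Every latent is a parent of some circuit, so $\Lambda^\top$ is onto by (1). Hence $m=p-\dim W$.

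Take $w\in W$ with no zero entry. Since $g'_v(0)=0$, equation (4) determines each $g_v$. This gives the error distributions and the law of $\Lambda L$.

The map $\Lambda^\top$ identifies $\mathbb R^p/W$ with $\mathbb R^m$. By (1), it takes the known subspaces $(\mathbb R^C+W)/W$ to the coordinate subspaces $\mathbb R^{Lat(C)}$. Under the last hypothesis, the one-dimensional intersections of these subspaces are exactly the $m$ coordinate axes. This determines $\Lambda$ up to the order and scale of its columns, and hence the law of $L$ up to the order and scale of the latents. □
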